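# Decentralized Federated Learning with Model Caching at the Centralized Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cached Decentralized Federated Learning (Cached-DFL), mobile agents average stale models collected in past encounters. For a convex objective, the existing bound on the squared gradient norm after $T$ epochs is at best of order $\sqrt{\tau_{\max}/T}$, where $\tau_{\max}$ is the staleness tolerance. We show that the original algorithm can also stall on heterogeneous data. We then correct its local update and leave model exchange, caching and aggregation weights unchanged. Each model carries a vector of averaged timestamps, from which an agent reads a gain for its momentum step. With $N$ agents, $K$ local steps and gradient variance $\sigma^2$, the last model of every agent has expected squared gradient norm $O(\sigma^2\log^2T/(NKT))$ plus lower-order terms. Without convexity, the time-averaged rate has the optimal leading order $\sigma/\sqrt{NKT}$. Both results hold for every uniformly connected cache schedule. Staleness, cache size, mobility and heterogeneity affect only the lower-order terms. A simple cache policy makes those terms polynomial in $N$ and the flooding time.

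## 1 Introduction

### 1.1 Federated Learning with Cached Models

Mobile agents may meet too rarely for pairwise averaging to spread their models. Wang, Xiong, Cao, Li and Liu [1] proposed Cached-DFL, in which agents store and relay each other's models and average their caches once per epoch. For a smooth convex objective $F$ with bounded stochastic gradients, their Theorem 1 states

$$\min_{t<T}\mathbb E\|\nabla F(x(t))\|^2\le O\Big(\frac{\tau_{\max}}{\epsilon\eta C_1KT}\Big)+O\Big(\frac{\eta\rho K^2}{\epsilon C_1}\Big).\tag{1}$$

Here $x(t)$ is the average model, $\eta$ is the learning rate, $\rho$ is a proximal parameter, and $\epsilon,C_1$ are constants. The best $\eta$ gives order $\sqrt{\rho K\tau_{\max}/T}$, which grows with staleness and does not improve with $N$.

The bound is also conditional. It requires

$$(\rho^2-\rho/2)\|x(t,k-1)-x(t)\|^2\ge(1+2\rho+\epsilon)V$$

at every local step, where $V$ bounds the squared stochastic gradients. At $k=1$ the left side is zero. The condition cannot simply be dropped. Cache averaging gives more influence to agents whose models are cached more often, and this can prevent convergence altogether (Proposition 3).

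### 1.2 Balancing Cached Models Through Timestamps

The influence of an update depends on future encounters, so an agent cannot divide by it. We use a quantity from the past instead. Each model records the average time at which each agent last contributed to it. An agent scales its update by the time elapsed since its own last contribution. A telescoping identity then gives all agents the same cumulative influence, up to a bounded error. Local momentum spreads this influence evenly over an agent's samples.

Our contributions are as follows.

1. We introduce Ledger-DFL, a single-loop correction of Cached-DFL that works with given stale, time-varying, row-stochastic weights.
2. For convex $F$, we improve (1) from order $T^{-1/2}$ at the best epoch to $\widetilde O(1/T)$ at the last model of every agent. The leading term has linear speedup in $NK$ and contains no $\tau_{\max}$. The condition on $\rho$ and the constant $C_1$ are removed.
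3. For non-convex $F$, we obtain the optimal centralized leading term.
4. We bound the network parameters for concrete cache policies, and we show that the uncorrected algorithm does not have our guarantees.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $N,K,T$ | Numbers of agents, local steps and epochs |
| $x_i(t)$, $x(t)$ | Model of agent $i$ at the start of epoch $t$, and the average model |
| $\tilde x_i(t)$ | Model published by agent $i$ in epoch $t$ |
| $\ell_i(t)$, $a_i(t)$ | Ledger and gain of agent $i$ |
| $\gamma_t$, $\beta$ | Step size per epoch and momentum parameter |
| $H$, $D$ | Effective age and mixing time of the cache schedule |
| $\lesssim$ | Inequality up to an absolute constant |

## 2 Background

### 2.1 Global Training Objective

Agent $i$ draws independent samples from its own distribution $\mathcal D^i$. The agents start from a common model $x_0$ and seek a critical point of

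$$F(x)=\frac1N\sum_{i\in[N]}F_i(x),\qquad F_i(x)=\mathbb E_{z\sim\mathcal D^i}f(x;z).$$

### 2.2 DFL Training with Cached Models and Ledgers

Mobility, relaying and eviction determine a **cache schedule**. For each agent $i$ and epoch $t\ge0$, this is a probability vector $\alpha_{i,t}$ on the pairs $(j,s)$ with $s\ge0$ and $0\le t-s<\tau_{\max}$. The entry $\alpha_{i,t}(j,s)$ is the weight that $i$ gives to $\tilde x_j(s)$. The schedule is independent of the samples, and we treat it as fixed. The agents do not know it in advance.

We specify the local learning rate $\eta_t$ through the step size per epoch,

$$\gamma_t=\eta_t\sum_{k=0}^{K-1}(1-\rho\eta_t)^k,\qquad \rho\eta_t<1.$$

If $\rho\gamma_t\le1/2$, then $(1-\rho\eta_t)^K=1-\rho\gamma_t\ge1/2$. Hence $K\eta_t/2\le\gamma_t\le K\eta_t$.

**Algorithm 1 (Ledger-DFL).** Initialize $x_i(0)=x_0$, $m_i(-1)=0$ and $\ell_i(0)=0\in\mathbb R^N$. Write $\ell_{ij}(t)$ for entry $j$ of $\ell_i(t)$. In epoch $t$, each agent $i$ does the following.

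1. *Local update.* From $x_i(t,0)=x_i(t)$, take $K$ steps with fresh samples:
$$x_i(t,k+1)=x_i(t,k)-\eta_t\big[\nabla f(x_i(t,k);z^i_{t,k})+\rho(x_i(t,k)-x_i(t))\big].$$
2. *Correction.* With $d_i(t)=x_i(t)-x_i(t,K)$, set
$$m_i(t)=(1-\beta)m_i(t-1)+\beta d_i(t),\qquad a_i(t)=\frac{t+1-\ell_{ii}(t)}N.$$
3. *Publication.* Set $\tilde x_i(t)=x_i(t)-a_i(t)m_i(t)$. Attach the ledger $\tilde\ell_i(t)$, which is $\ell_i(t)$ with entry $i$ replaced by $t+1$.
4. *Exchange and aggregation.* Update the cache and set
$$\big(x_i(t+1),\ell_i(t+1)\big)=\sum_{j,s}\alpha_{i,t}(j,s)\big(\tilde x_j(s),\tilde\ell_j(s)\big).$$

**Remark 1.** Setting $a_i(t)=1$ and $\beta=1$ gives Cached-DFL. The correction costs $N$ scalars per model and one local vector that is never transmitted. It needs no acknowledgements, out-degrees or global averaging.

## 3 Convergence Analysis

**Definition 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

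**Definition 2 (Bounded moments).** Stochastic gradients are unbiased. For all $i$ and $x$, with $z\sim\mathcal D^i$,

$$\mathbb E\|\nabla f(x;z)-\nabla F_i(x)\|^2\le\sigma^2,\qquad \mathbb E\|\nabla f(x;z)\|^2\le V.$$

**Definition 3 (Effective age).** The schedule has effective age $H$ if $\tau_{\max}+t-\ell_{ij}(t)\le H$ for all $i,j,t$.

The **lineage** of $x_i(t)$ is a random sequence of pairs, used only in the analysis. It is empty if $t=0$. Otherwise it starts with $(j,s)\sim\alpha_{i,t-1}$ and continues with the lineage of $x_j(s)$. For $1\le s\le t$, let $X_s$ be its first pair whose epoch is less than $s$.

**Definition 4 (Mixing time).** The schedule has mixing time $D\ge1$ if the following holds for all $i,i'$ and $1\le s\le t\le t'$. The laws of $X_s$ in the lineages of $x_i(t)$ and $x_{i'}(t')$ are within total variation distance $2^{1-(t-s)/D}$.

Some connectivity is necessary, since an isolated agent cannot learn the other agents' losses. Section 4 derives finite $H$ and $D$ from a quantitative form of the connectivity requirement in [1, Remark 1].

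**Theorem 1.** *Assume the conditions in Definitions 1–4. Let $K\ge1$, $\rho\ge0$ and $\beta\in(0,1]$, and put*

$$\chi=1+\beta H,\qquad Q=\chi\Big(H+D+\frac{HD}N+\frac1\beta\Big),\qquad\bar\sigma^2=\frac{\chi^2\sigma^2}{NK}.$$

*Run Algorithm 1 with $\gamma_t=\gamma2^{-\lfloor t/n\rfloor}$, where $0<\gamma\le1/(4\chi L+2\rho)$ and $n\ge2Q$ is an integer. The following bounds hold for every agent $i$, and also for the average model.*

*(a) If $F(x_0)-\inf F\le\Delta$ and $T=n$, then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_i(t))\|^2\lesssim\frac{\Delta}{\gamma T}+\gamma L\bar\sigma^2+\gamma^2L^2Q^2V.$$

*(b) Suppose $F$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. If $S=\lceil\log_2n\rceil$ and $T=nS$, then*

$$\mathbb E\|\nabla F(x_i(T))\|^2\lesssim\frac{\bar\sigma^2S^2}T+\frac{R^2S^2}{\gamma^2T^2}+\frac{Q^2VS^3}{T^2}+\gamma^2L^2Q^2V.$$

*(c) If in addition every $F_i$ is convex, the last term in (b) can be replaced by $\gamma LQ^2VS/T$.*

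Taking $\beta=1/H$ gives $\chi=2$ and $Q\lesssim H+D+HD/N$. Minimizing over the allowed $\gamma$ yields the following rates.

**Corollary 1.** *With these choices, the three bounds are, up to absolute constants,*

$$\text{(a)}\quad\sqrt{\frac{L\Delta\sigma^2}{NKT}}+\Big(\frac{L\Delta Q\sqrt V}T\Big)^{2/3}+\frac{(L+\rho)\Delta}T,$$

$$\text{(b)}\quad\frac{\sigma^2\log^2T}{NKT}+\frac{LRQ\sqrt V\log T}T+\mathcal E_T,$$

$$\text{(c)}\quad\frac{\sigma^2\log^2T}{NKT}+(LRQ^2V)^{2/3}\Big(\frac{\log T}T\Big)^{4/3}+\mathcal E_T,$$

*where $\mathcal E_T=\big((L+\rho)^2R^2+Q^2V\log T\big)T^{-2}\log^2T$.*

The network term is lower order by a power of $T$ in (a) and (c), but only by $\log T$ in (b).

**Remark 2 (Optimality).** With identical data, the network is a first-order method making $NKT$ queries. Under bounded variance, reaching $\mathbb E\|\nabla F\|\le\varepsilon$ for small $\varepsilon$ requires $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ queries in the non-convex case [2]. In the convex case it requires $\Omega(\sigma^2\varepsilon^{-2}\log(LR/\varepsilon))$ queries [3]. The leading term in (a) matches the first bound. Those in (b) and (c) are within one logarithm of the second.

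**Remark 3 (Unknown network).** For $\sigma>0$, the same leading terms hold as $T\to\infty$ without knowledge of $H$ or $D$. Take $\beta=(\log T)^{-1/4}$. Use $\gamma=\sqrt{NK\Delta/(L\sigma^2T)}$ in (a), and $\gamma=\sqrt{\log T/T}/L$ in (b) and (c).

### 3.1 Proof Sketch

The full proof is in Appendix A.

**Step 1.** Along a lineage, the expected gains of each agent telescope. Its influence over any interval $I$ is therefore $|I|/N$, up to an error of $H/N$. With momentum, each epoch's update receives weight within $\beta H/N$ of $1/N$.

**Step 2.** All models stay close to one virtual sequence that applies each update immediately with its eventual weight.

**Step 3.** Summation by parts removes the remaining imbalance. What is left is centralized SGD with variance $O(\bar\sigma^2)$ and bias proportional to the step size. This gives (a).

**Step 4.** In the convex case, we compare each stage of constant step size with exact gradient descent from the same point.

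**Step 5.** A smoothing inequality shows that the squared errors of the stages add. This gives (b) and (c).

## 4 Realization of Ledger-DFL

The proofs for this section and the next are in Appendix B.

### 4.1 LRU and Other Cache Updates

Suppose each agent gives positive weight to its own fresh model, and all positive weights are at least $\alpha$. For equal weights on an agent's own model and at most $\mathcal C_{\max}$ cached models, $\alpha=1/(\mathcal C_{\max}+1)$. The eviction rule is arbitrary and may be the LRU or group-based rule of [1].

Draw an edge $j\to i$ in epoch $t$ if $i$ aggregates a model of $j$ in that epoch. Fix $B\ge1$ and put $P=N(B+\tau_{\max})$. Call an interval of $P$ epochs **good** if the union graph of every $B$ consecutive epochs in it is strongly connected.

**Proposition 1.** *If every $W$ consecutive epochs contain a good interval, then one can take $H=2W\alpha^{-P}$ and $D=W\alpha^{-P}$.*

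For a uniformly connected schedule, every interval is good and $W=P$.

The proposition also covers random mobility. Suppose each interval is good with probability at least $p_0>0$, given the earlier schedule. By a union bound, the hypothesis holds up to epoch $T$ with $W=O(P\log T/p_0)$, except with probability $T^{-2}$. Later epochs do not affect the run, so we may extend the schedule by a fixed ring. The exceptional event contributes at most $V/T^2$. For a fixed network, $Q=O(\log^2T)$, and the leading terms in (a) and (c) are unchanged.

### 4.2 Rotating-Priority Cache Update

The bound in Proposition 1 is exponential. A suitable policy avoids this, even with one cache slot and one-way contacts.

Say that the contacts have **flooding time** $\Theta$ if a message forwarded one hop per epoch reaches everyone within $\Theta$ epochs, from any agent and any starting epoch. Divide time into phases $[\nu\Theta,(\nu+1)\Theta)$ and use these rules.

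1. At the start of phase $\nu$, all caches are cleared. Agent $j_\nu=1+(\nu\bmod N)$ marks the model it publishes.
2. Eviction keeps a marked model whenever one is available.
3. An agent holding marked models, including possibly its own, averages only those. The result inherits the mark.
4. Marks expire at the end of the phase.

**Proposition 2.** *Under this policy, one can take $H=(N+2)\Theta$ and $D=2\Theta$. Thus Corollary 1 holds with $Q\lesssim N\Theta+\Theta^2$.*

## 5 Caching With vs. Without Ledgers

**Proposition 3.** *Consider uncorrected Cached-DFL with equal aggregation weights.*

*(i) There are three convex losses satisfying Definitions 1–2 with $\sigma=0$, whose average has a minimizer, and a connected LRU schedule with $\tau_{\max}=1$, with the following property. For all $K,\rho$ and all step sizes $\gamma_t\le1/5$, we have $\|\nabla F(x(t))\|=2/3$ for every $t$.*

*(ii) For $N\ge4$, $K=1$ and every $\tau_{\max}$, there are identical convex losses with $L=R=\sigma=1$ and $V=4$, and a connected LRU schedule, with the following property. Whenever $0<\gamma_t\le\min\{1,2\gamma_{t+1}\}$ and $T\ge\tau_{\max}$,*

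$$\mathbb E\|\nabla F(x(T))\|^2\ge\frac{\tau_{\max}}{13NT}.$$

*This schedule has $H\lesssim N\tau_{\max}$ and $D\lesssim\tau_{\max}$.*

Part (i) shows that a correction is necessary on heterogeneous data. Part (ii) shows that staleness has a real cost even on identical data. For fixed $N$ and $\tau_{\max}\asymp T^{1/10}$, the uncorrected error is $\Omega(T^{-9/10})$. On the same instance, Corollary 1(c) gives $O(\log^2T/T)$.

## 6 Related Work

**Row-stochastic networks.** The closest work is PULM, by Liang, Song and Yuan [4]. It averages fixed vectors over time-varying row-stochastic networks. Each agent tracks $N$ coefficients and resets its own coefficient to $1/N$. Our ledger can be read as this reset with a moving target $(t+1)/N$, applied to updates that change in every epoch.

Their method PULM-DGD reaches squared gradient norm $\varepsilon$ in $O(\varepsilon^{-1}\log(1/\varepsilon))$ rounds, using exact gradients and no stale models. Theorem 1 allows noise, local steps and staleness, and gives linear speedup without an inner averaging loop. In the noiseless non-convex case, their rate is better than (a) and needs no gradient bound.

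Other linear-speedup results use a fixed row-stochastic matrix [5], doubly stochastic weights [6, 7], or relaying along fixed spanning trees [8]. General cache schedules have none of these structures.

**Small gradients of convex functions.** Allen-Zhu [9] obtained a centralized noise term of order $\sigma^2\varepsilon^{-2}\log^3(1/\varepsilon)$ by recursive regularization, and Foster et al. [3] refined the method. Our halving stages follow the same geometric progression of scales. Lemma 5 is a discrete version of a classical smoothing estimate for gradient flows [10, 11].

**Other ingredients.** Limiting weights for delayed averaging go back to Tsitsiklis, Bertsekas and Athans [12]. Identity (3) is a time-inhomogeneous analogue of Kac's return-time formula [13]. With a central server, FedAU [14] weights clients by estimated intervals between participations. Momentum applied after several local steps appears in SlowMo [15].

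## 7 Conclusion & Future Work

A timestamp ledger and local momentum remove the bias of cached model averaging and move staleness out of the leading term. For convex objectives, the squared gradient norm improves from order $T^{-1/2}$ to $\widetilde O(1/T)$ at every agent. We do not claim that the dependence on $Q$ is optimal, and we have not evaluated the method experimentally. Removing the second-moment bound and allowing cache policies that depend on the samples remain open.

## Appendix A: Convergence Analysis

Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Let $\mathcal F_t$ be generated by the samples drawn before epoch $t$. Jensen's inequality gives $\|\nabla F_j\|\le\sqrt V$ everywhere. Ledgers and gains depend only on the schedule, so they are deterministic.

### A.1 Balance of Influence

Let $p_{i,t}(j,s)$ be the probability that the lineage of $x_i(t)$ visits $(j,s)$, that is, that $X_{s+1}=(j,s)$. By Definition 4, it converges as $t\to\infty$ to a limit $\pi(j,s)$ that does not depend on $i$. Moreover,

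$$\sum_j|p_{i,t}(j,s)-\pi(j,s)|\le4\cdot2^{-(t-1-s)/D}\qquad(s<t).\tag{2}$$

Define the nonnegative weights

$$c_j(s)=\pi(j,s)a_j(s),\qquad w_j(s)=\beta\sum_{k\ge0}(1-\beta)^kc_j(s+k).$$

**Lemma 1.** *For every agent $j$, finite interval $I$ and epoch $s$,*

$$\Big|\sum_{s'\in I}\Big(w_j(s')-\frac1N\Big)\Big|\le\frac HN,\qquad\Big|w_j(s)-\frac1N\Big|\le\frac{\beta H}N.$$

*In particular, $w_j(s)\le\chi/N$.*

*Proof.* Fix $j$, and let $\mathbb E_{i,t}$ denote expectation over the lineage of $x_i(t)$. Let $\theta_s$ be one plus the largest epoch below $s$ at which the lineage visits agent $j$. Put $\theta_s=0$ if there is no such visit.

Conditioning on the first pair shows that $\mathbb E_{i,t}\theta_t$ satisfies the ledger recursion. Hence $\mathbb E_{i,t}\theta_t=\ell_{ij}(t)$.

Let $s<t$. We have $\theta_{s+1}=\theta_s$ unless the lineage visits $(j,s)$. Given that visit, $\theta_{s+1}=s+1$, and the rest of the sequence is a lineage of $x_j(s)$. The conditional mean of $\theta_s$ is then $\ell_{jj}(s)$. Therefore

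$$\mathbb E_{i,t}\theta_{s+1}-\mathbb E_{i,t}\theta_s=N\,p_{i,t}(j,s)\,a_j(s).\tag{3}$$

Next, $s-H\le\mathbb E_{i,t}\theta_s\le s$ for $0\le s\le t$. The upper bound and the case $s=0$ are immediate. For the lower bound, condition on $X_s=(j',s')$. Bounded staleness gives $s'\ge s-\tau_{\max}$. The conditional mean of $\theta_s$ is

$$\tilde\ell_{j'j}(s')\ge s'-(H-\tau_{\max})\ge s-H.$$

Sum (3) over $I$ and let $t\to\infty$. This gives $|\sum_{s\in I}(c_j(s)-1/N)|\le H/N$. Averaging over shifts of $I$ proves the first claim. The second follows from

$$w_j(s)-\frac1N=\beta^2\sum_{k\ge0}(1-\beta)^k\sum_{l=0}^k\Big(c_j(s+l)-\frac1N\Big).\qquad\square$$

### A.2 Distance to a Virtual Model

Unrolling the local steps gives

$$d_j(t)=\gamma_t\sum_{k<K}q_{t,k}\nabla f(x_j(t,k);z^j_{t,k}),\qquad q_{t,k}=\frac{\eta_t(1-\rho\eta_t)^{K-1-k}}{\gamma_t}.$$

Here $\sum_kq_{t,k}=1$ and $0\le q_{t,k}\le2/K$. Thus $\|d_j(t)\|_{L^2}\le\gamma_t\sqrt V$. The same bound holds for $x_j(t,k)-x_j(t)$.

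Define the $\mathcal F_t$-measurable virtual model

$$u(t)=x_0-\sum_{s<t}\sum_jw_j(s)d_j(s).$$

**Lemma 2.** *For all $i,t,k$, we have $\|x_i(t,k)-u(t)\|_{L^2}\lesssim\gamma_tQ\sqrt V/\chi$.*

*Proof.* For $s\le t$, we have $\gamma_s\le2\gamma_t2^{(t-s)/n}$. Since $n\ge2/\beta$, we also have $(1-\beta)2^{1/n}\le1-\beta/2$. Summing the momentum series gives $\|m_j(t)\|_{L^2}\le4\gamma_t\sqrt V$.

By induction on $t$,

$$x_i(t)=x_0-\sum_{s<t}\sum_jp_{i,t}(j,s)a_j(s)m_j(s).$$

Let $\bar x(t)$ be the same expression with $\pi$ in place of $p_{i,t}$. Using (2), $0<a_j(s)\le H/N$ and $n\ge2D$,

$$\|x_i(t)-\bar x(t)\|_{L^2}\lesssim\frac HN\gamma_t\sqrt V\sum_{k\ge0}2^{-k/(2D)}\lesssim\frac{HD}N\gamma_t\sqrt V.$$

Exchanging the order of summation in the definition of $u(t)$ gives

$$\bar x(t)-u(t)=\frac{1-\beta}\beta\sum_jw_j(t)m_j(t-1).$$

Its $L^2$ norm is at most $8(\chi/\beta)\gamma_t\sqrt V$, and $\chi/\beta=H+1/\beta$. Adding the local displacement proves the lemma. $\square$

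### A.3 Reduction to Centralized SGD

Fix a stage $t_0\le t<t_0+n$, where $n$ divides $t_0$. Write $h$ for its step size and $q_k$ for $q_{t,k}$. Then

$$u(t+1)=u(t)-h\Big[\sum_{j,k}w_j(t)q_k\nabla F_j(x_j(t,k))+\xi(t)\Big],\tag{4}$$

where $\xi(t)$ is the corresponding weighted sum of sampling errors. These errors are orthogonal martingale differences with deterministic weights. Hence

$$\mathbb E[\xi(t)\mid\mathcal F_t]=0,\qquad\mathbb E\|\xi(t)\|^2\le\sigma^2\sum_jw_j(t)^2\sum_kq_k^2\le2\bar\sigma^2.$$

Put $\kappa_j(t)=\sum_{s=t_0}^{t-1}(w_j(s)-1/N)$. By Lemma 1, $|\kappa_j(t)|\le H/N$. For $t_0\le t\le t_0+n$, define

$$\hat u(t)=u(t)+h\sum_j\kappa_j(t)\nabla F_j(u(t)).$$

Then $\hat u(t_0)=u(t_0)$ and $\|\hat u(t)-u(t)\|\le hH\sqrt V$.

**Lemma 3.** *Within the stage,*

$$\hat u(t+1)=\hat u(t)-h\big[\nabla F(\hat u(t))+\xi(t)+r(t)\big],\qquad\|r(t)\|_{L^2}\lesssim hLQ\sqrt V.$$

*Proof.* Substitute (4) and $\kappa_j(t+1)-\kappa_j(t)=w_j(t)-1/N$. The identity holds with

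$$\begin{aligned}r(t)={}&\sum_{j,k}w_j(t)q_k\big[\nabla F_j(x_j(t,k))-\nabla F_j(u(t))\big]+\big[\nabla F(u(t))-\nabla F(\hat u(t))\big]\\&-\sum_j\kappa_j(t+1)\big[\nabla F_j(u(t+1))-\nabla F_j(u(t))\big].\end{aligned}$$

By Lemma 2 and $\sum_jw_j(t)\le\chi$, the first term has $L^2$ norm $\lesssim hLQ\sqrt V$. The second has norm at most $hLH\sqrt V$. The third has $L^2$ norm at most $hL\chi H\sqrt V$, because $\|u(t+1)-u(t)\|_{L^2}\le\chi h\sqrt V$. Finally, $\chi H\le Q$. $\square$

**Proof of Theorem 1(a).** There is one stage, with $h=\gamma\le1/(4L)$. Put $g=\nabla F(\hat u(t))$. Smoothness gives

$$\mathbb EF(\hat u(t+1))\le\mathbb E\Big[F(\hat u(t))-h\|g\|^2-h\langle g,r(t)\rangle+\tfrac32Lh^2\big(\|g\|^2+\|\xi(t)\|^2+\|r(t)\|^2\big)\Big].$$

Using $|\langle g,r\rangle|\le\|g\|^2/8+2\|r\|^2$, we obtain

$$\tfrac h2\mathbb E\|g\|^2\le\mathbb EF(\hat u(t))-\mathbb EF(\hat u(t+1))+3Lh^2\bar\sigma^2+3h\,\mathbb E\|r(t)\|^2.$$

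Summing over $t$ proves the bound for $\hat u(t)$. By Lemma 2, $\|x_i(t)-\hat u(t)\|_{L^2}\lesssim\gamma Q\sqrt V$, and the same holds for $x(t)$. Smoothness transfers the bound to these models. $\square$

### A.4 Error of One Convex Stage

A convex function $\phi$ with $L$-Lipschitz gradient satisfies [16, Theorem 2.1.5]

$$\phi(x)\ge\phi(y)+\langle\nabla\phi(y),x-y\rangle+\tfrac1{2L}\|\nabla\phi(x)-\nabla\phi(y)\|^2.\tag{5}$$

Adding (5) to its version with $x$ and $y$ exchanged gives

$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le L\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle.\tag{6}$$

In particular, $x\mapsto x-h\nabla\phi(x)$ is nonexpansive for $h\le1/L$.

We also use the following fact about nonnegative numbers, which follows by induction:

$$\delta_0=0,\quad\delta_{k+1}\le\sqrt{\delta_k^2+a}+b_k\quad\Longrightarrow\quad\delta_n\le\sqrt{na}+\sum_{k<n}b_k.\tag{7}$$

Within the stage, let $y(t_0)=u(t_0)$ and $y(t+1)=y(t)-h\nabla F(y(t))$. Define the stage error

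$$\varepsilon=\frac{\|u(t_0+n)-y(t_0+n)\|_{L^2}}{nh}.$$

**Lemma 4.** *If $F$ is convex, then*

$$\varepsilon^2\lesssim\frac{\bar\sigma^2}n+\frac{Q^2V}{n^2}+h^2L^2Q^2V.$$

*If every $F_i$ is convex, the last term can be replaced by $hLQ^2V/n$.*

*Proof.* Lemma 3, nonexpansiveness and $\mathbb E[\xi(t)\mid\mathcal F_t]=0$ give

$$\|\hat u(t+1)-y(t+1)\|_{L^2}\le\sqrt{\|\hat u(t)-y(t)\|_{L^2}^2+2h^2\bar\sigma^2}+h\|r(t)\|_{L^2}.$$

The first claim follows from (7) and $\|\hat u-u\|\le hH\sqrt V$.

For the second claim, we correct the imbalance along $y$ instead of $u$. Put

$$b(t)=h\sum_j\kappa_j(t)\nabla F_j(y(t)),\qquad e(t)=u(t)-y(t)+b(t).$$

Then $e(t_0)=0$ and $\|b(t)\|\le hH\sqrt V$. By (4),

$$e(t+1)=e(t)-h\big(A(t)+\xi(t)\big)+r'(t),$$

where

$$A(t)=\sum_{j,k}w_j(t)q_k\Gamma_{jk},\qquad\Gamma_{jk}=\nabla F_j(x_j(t,k))-\nabla F_j(y(t)),$$

$$r'(t)=h\sum_j\kappa_j(t+1)\big[\nabla F_j(y(t+1))-\nabla F_j(y(t))\big].$$

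Write $e(t)=(x_j(t,k)-y(t))+(u(t)+b(t)-x_j(t,k))$. Inequality (6) for $F_j$ and Young's inequality give

$$\langle e(t),\Gamma_{jk}\rangle\ge\tfrac1{2L}\|\Gamma_{jk}\|^2-\tfrac L2\|u(t)+b(t)-x_j(t,k)\|^2.$$

Also $\|A(t)\|^2\le\chi\sum_{j,k}w_j(t)q_k\|\Gamma_{jk}\|^2$. Since $2h\chi L\le1$, the total coefficient of each $\|\Gamma_{jk}\|^2$ in the next display is nonpositive. Lemma 2 then gives, for an absolute constant $C$,

$$\begin{aligned}\mathbb E\|e-h(A+\xi)\|^2&\le\mathbb E\big[\|e\|^2-2h\langle e,A\rangle+2h^2\|A\|^2+2h^2\|\xi\|^2\big]\\&\le\mathbb E\|e\|^2+4h^2\bar\sigma^2+Ch^3LQ^2V.\end{aligned}\tag{8}$$

It remains to bound $r'$. Let $g_t=\nabla F(y(t))$ and $J_t=\langle g_t-g_{t+1},g_t\rangle$. By (6), $\|g_t-g_{t+1}\|^2\le hLJ_t$. Hence $J_t\ge0$ and

$$\|g_t\|^2-\|g_{t+1}\|^2=2J_t-\|g_t-g_{t+1}\|^2\ge J_t.$$

Applying (6) to each $F_j$ gives

$$\|r'(t)\|^2\le\frac{h^2H^2}N\sum_j\|\nabla F_j(y(t+1))-\nabla F_j(y(t))\|^2\le h^3H^2LJ_t.$$

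Since $\sum_tJ_t\le V$, Cauchy–Schwarz yields $\sum_t\|r'(t)\|_{L^2}\le\sqrt{nh^3H^2LV}$. Combining this with (7) and (8),

$$\mathbb E\|e(t_0+n)\|^2\lesssim nh^2\bar\sigma^2+nh^3LQ^2V.$$

Subtract $b(t_0+n)$ and divide by $(nh)^2$ to finish. $\square$

### A.5 Combining the Stages

**Lemma 5.** *Let $F$ be convex, $h\le1/L$ and $y_{k+1}=y_k-h\nabla F(y_k)$. For every point $v$,*

$$\|\nabla F(y_n)\|^2\le\|\nabla F(v)\|^2+\frac{\|y_0-v\|^2}{(nh)^2}.$$

*Proof.* Write $g_k=\nabla F(y_k)$ and

$$\Phi_k=\tfrac12\|y_k-v\|^2+kh\big(F(y_k)-F(v)\big)+\tfrac12k^2h^2\|g_k\|^2.$$

Convexity gives

$$\tfrac12\|y_{k+1}-v\|^2-\tfrac12\|y_k-v\|^2\le-h\big(F(y_k)-F(v)\big)+\tfrac12h^2\|g_k\|^2.$$

Inequality (5) gives $F(y_k)-F(y_{k+1})\ge\frac h2(\|g_k\|^2+\|g_{k+1}\|^2)$. Nonexpansiveness gives $\|g_{k+1}\|\le\|g_k\|$. Together these imply

$$\Phi_{k+1}-\Phi_k\le\tfrac12h^2k(k+1)\big(\|g_{k+1}\|^2-\|g_k\|^2\big)\le0.$$

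Finally, $F(y_n)-F(v)\ge\langle\nabla F(v),y_n-v\rangle$. Completing the square gives $\Phi_n\ge\frac12n^2h^2(\|g_n\|^2-\|\nabla F(v)\|^2)$. Compare this with $\Phi_0$. $\square$

**Proof of Theorem 1(b) and (c).** For stage $\nu=1,\dots,S$, let $h_\nu=\gamma2^{1-\nu}$ be its step size, $\varepsilon_\nu$ its error, and $v_\nu$ the endpoint of its gradient descent path. Put $v_0=x^*$.

Apply Lemma 5 pathwise in stage $\nu$ with $v=v_{\nu-1}$, and sum over the stages. Since $h_{\nu-1}=2h_\nu$,

$$\mathbb E\|\nabla F(v_S)\|^2\le\frac{R^2}{(n\gamma)^2}+4\sum_{\nu<S}\varepsilon_\nu^2.$$

Since $2^S\ge n$, we have $Lnh_S\le1$. Lemma 2 therefore gives

$$L\|x_i(T)-v_S\|_{L^2}\lesssim\varepsilon_S+Q\sqrt V/n,$$

and the same holds for $x(T)$. For either model, the expected squared gradient norm is

$$\lesssim\frac{R^2}{(n\gamma)^2}+\sum_{\nu\le S}\varepsilon_\nu^2+\frac{Q^2V}{n^2}.$$

Insert Lemma 4, and use $\sum_\nu h_\nu\le2\gamma$, $\sum_\nu h_\nu^2\le2\gamma^2$ and $n=T/S$. $\square$

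## Appendix B: Cache Policies and Examples

### B.1 Proof of Proposition 1

Let $[s-P,s)$ be good, and condition on $X_s=(i,s')$. Then $s-\tau_{\max}\le s'<s$. For $t\le s'$, let $U(t)$ be the set of agents $j$ such that $(j,t)$ is visited with positive conditional probability. Positive self-weights give $U(t)\subseteq U(t-1)$.

Suppose $U(t)\ne[N]$ and $[t-B,t)$ lies in the good interval. By strong connectivity, some agent of $U(t)$ aggregates a model of an agent outside $U(t)$ during that window. The lineage can reach this aggregation through self-steps. Thus $U(t-B-\tau_{\max})$ is strictly larger than $U(t)$.

Repeating this at most $N-1$ times gives $U(s-P)=[N]$. Each path involved has at most $P$ steps. Hence every pair $(j,s-P)$ is visited with conditional probability at least $\omega=\alpha^P$.

A lineage therefore avoids agent $j$ for $kW$ epochs with probability at most $(1-\omega)^k$. Since $\ell_{ij}(t)=\mathbb E_{i,t}\theta_t$, this gives $t-\ell_{ij}(t)\le W/\omega$. As $\tau_{\max}\le W$, we may take $H=2W/\omega$.

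As $s$ decreases, $X_s$ is a Markov chain whose transitions do not depend on the starting model. In each good interval it reaches a common state with probability at least $\omega$, from every state. Total variation distance therefore contracts by a factor $1-\omega$. The distance in Definition 4 is at most

$$(1-\omega)^{\lfloor(t-s)/W\rfloor}\le2^{1-\omega(t-s)/W}.\qquad\square$$

### B.2 Proof of Proposition 2

Every model marked in phase $\nu$ descends from $(j_\nu,\nu\Theta)$ with probability one. Marks spread at least one hop per epoch, so all agents' models are marked at the end of the phase. Because caches are cleared, a later lineage cannot skip these models. Hence the lineage of $x_i(t)$ visits $(j_\nu,\nu\Theta)$ whenever $t\ge(\nu+1)\Theta$.

The marking agents rotate, so $t-\ell_{ij}(t)\le(N+1)\Theta$. Clearing also allows $\tau_{\max}=\Theta$, which gives $H=(N+2)\Theta$.

If $t-s\ge2\Theta$, the interval $[s,t)$ contains a complete phase. The two laws in Definition 4 then coincide. Otherwise their distance is at most $1\le2^{1-(t-s)/(2\Theta)}$. $\square$

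### B.3 Proof of Proposition 3

**(i)** In every epoch, agent 1 meets agent 2, and then agent 2 meets agent 3 and relays the model of agent 1. The aggregation matrix is

$$M=\begin{pmatrix}1/2&1/2&0\\1/3&1/3&1/3\\1/3&1/3&1/3\end{pmatrix}.$$

Take $x_0=0$, $F_1(x)=F_2(x)=-x$ and $F_3'(x)=\min\{4,\max\{0,x+5\}\}$. Then $F$ is minimized at $-3$. On $[-1,\infty)$ the local gradients are $g=(-1,-1,4)^\top$, and $F'=2/3$.

Put $v=Mg=(-1,2/3,2/3)^\top$, so that $Mv=v/6$. As long as all iterates lie in $[-1,\infty)$, the vector of models is $-\lambda_tv$, where

$$\lambda_0=0,\qquad\lambda_{t+1}=\lambda_t/6+\gamma_t\le6/25.$$

Every model is then at least $-4/25$, and every local iterate is at least $-4/25-4/5>-1$. By induction, the iterates never leave the region where $F'=2/3$.

**(ii)** Let $f(x;z)=\phi(x)+zx$, where $z$ is a uniform sign and $\phi'(x)=\min\{1,\max\{-1,x\}\}$. Take $x_0=1$. All agents exchange fresh models in the epochs divisible by $\tau_{\max}$ and keep them until the next exchange. All iterates stay in $[-1,1]$, where $F'(x)=x$.

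Let $\bar z_t$ be the average sample and $\tilde x(t)$ the average published model. If $s\le t$ is the latest exchange epoch, then

$$\tilde x(t)=(1-\gamma_t)x(t)-\gamma_t\bar z_t,\qquad x(t+1)=\tfrac1N\tilde x(t)+\big(1-\tfrac1N\big)\tilde x(s).$$

Thus $x(T)=\mu-\sum_{t<T}\mu_t\bar z_t$, with deterministic nonnegative coefficients that sum to one.

If $t<T-1$ is not an exchange epoch, $\tilde x(t)$ is used only in $x(t+1)$. Therefore

$$\mu_t=\frac{\gamma_t(1-\gamma_{t+1})}{N\gamma_{t+1}}\mu_{t+1}\le\frac{\mu_{t+1}}2.$$

The exchange epochs, together with epoch $T-1$, thus carry at least half of the mass $1-\mu$. Their number is $J\le3T/\tau_{\max}$. By Cauchy–Schwarz,

$$\mathbb E\,x(T)^2\ge\mu^2+\frac{(1-\mu)^2}{4NJ}\ge\frac1{1+4NJ}\ge\frac{\tau_{\max}}{13NT}.$$

Finally, a lineage visits every earlier exchange epoch. Between consecutive ones, it moves to each of the other $N-1$ agents with probability at least $1/N$. It therefore reaches any given agent within $O(N)$ exchanges in expectation. Any two of these transition laws share mass at least $(N-2)/N\ge1/2$. Hence $H\lesssim N\tau_{\max}$ and $D\lesssim\tau_{\max}$. $\square$
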